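# Thompson Sampling: An Asymptotically Bayes-Optimal Algorithm for Unstructured and Structured Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that Thompson sampling attains the smallest possible Bayes regret to first order. Lai (1987) showed that for priors with a density the optimal Bayes regret is $(\kappa/2+o(1))\log^2T$, with an explicit constant $\kappa$, and attained it by an index policy tuned to the horizon. We show that unmodified Thompson sampling attains the same constant. The result allows correlated arms and extends, with a matching lower bound, to linear and logistic bandits with finitely many arms. For rewards in $[0,1]$ we also give a finite-time logarithmic bound for every prior, including priors over drifting and corrupted environments. The proofs carry the self-bounding technique of Zimmert and Seldin (2021) over from mirror descent to posterior sampling.

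**Keywords:** Bandits, Thompson Sampling, Bayes Regret, Self-Bounding, Tsallis Entropy, Linear Bandits

## 1 Introduction

A Bayesian multi-armed bandit has an optimal policy for every prior and horizon $T$. This policy can rarely be computed, but its regret is well understood. For exponential families and priors with a sufficiently regular density, Lai (1987) proved that the optimal Bayes regret is $(\kappa/2+o(1))\log^2T$, where $\kappa$ measures the prior density of near ties between the two best arms. See Kaufmann (2018) for a discussion. The standard practical substitute for the optimal policy is Thompson sampling (Thompson, 1933), which plays each arm with its posterior probability of being the best.

One line of work studies Thompson sampling on a fixed instance. With suitable independent priors it attains the lower bound of Lai and Robbins (1985), as shown by Kaufmann et al. (2012) and Agrawal and Goyal (2013). These results do not determine the Bayes regret, which comes from instances whose gaps are polynomially small in $T$. Bounds that are uniform in the gaps exist for variants with modified sampling distributions (Jin et al., 2022). Integrating them gives the order $\log^2T$, but not Lai's constant. In linear bandits, Thompson sampling can be far from optimal on a fixed instance (Lattimore and Szepesvári, 2017).

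A second line of work bounds the Bayes regret directly (Bubeck and Liu, 2013; Russo and Van Roy, 2014, 2016). It allows arbitrary priors, even over adversarial sequences (Bubeck et al., 2015), and a Tsallis-entropy potential gives the minimax order $\sqrt{KT}$ for $K$ arms (Lattimore and Szepesvári, 2019; Zimmert and Lattimore, 2019). Refinements depend on the loss of the best arm (Bubeck and Sellke, 2020) or the spread of the prior (Zhu et al., 2026), but remain of square-root type. Atsidakou et al. (2023) obtained finite-time logarithmic Bayes bounds for BayesUCB with conjugate priors. Their analysis does not cover Thompson sampling.

To our knowledge, whether Thompson sampling attains Lai's bound was open even for Bernoulli arms with a uniform prior. We show that it does. Our main tool is the self-bounding argument developed by Zimmert and Seldin (2021) for Tsallis-INF, which has a precursor in Wei and Luo (2018). One writes the regret as twice an upper bound minus a lower bound that is linear in the numbers of plays. The negative term then absorbs the cost of exploration.

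Our contributions are as follows.

1. We bound the Bayes regret of Thompson sampling by $(\kappa/2+o(1))\log^2T$ under tail and margin conditions alone.
2. We extend Lai's lower bound to structured priors. Thompson sampling is therefore asymptotically Bayes-optimal in unstructured, linear and logistic bandits.
3. We prove a finite-time gap-dependent bound for arbitrary priors. Its constants do not depend on the prior, and the rewards need not be i.i.d.
4. We show that Thompson sampling matches the regret of the Gittins index policy to first order as the discount factor tends to one.

| Algorithm | Prior | Bayes regret |
|---|---|---|
| Index policy tuned to $T$ (Lai, 1987) | unstructured, with a density | $(\kappa/2+o(1))\log^2T$ |
| BayesUCB (Atsidakou et al., 2023) | conjugate | $O(\log^2T)$ |
| Thompson sampling (Bubeck and Liu, 2013) | arbitrary | $O(\sqrt{KT})$ |
| **Thompson sampling (this paper)** | regular, possibly structured | $(\kappa/2+o(1))\log^2T$ |

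*Table 1: Comparison with the closest earlier results.*

Section 2 defines the problem and Section 3 decomposes the regret of Thompson sampling. Section 4 states the main theorems, and Sections 5 and 6 apply them. Section 7 proves the upper bounds and Section 8 concludes. The lower bound and the lemmas are proved in the appendices.

## 2 Problem Setting

An environment $\theta$ is drawn from a known prior on a standard Borel space. In round $t$ the learner plays one of $K\ge2$ arms, $I_t$, and observes its reward. Given $\theta$ and the history of arms and rewards, arm $i$ has a reward distribution with mean $\mu_{t,i}(\theta)$. The environment also specifies a benchmark arm $i^*=i^*(\theta)$. The Bayes regret is

$$
BR_T=\mathbb E\Big[\sum_{t=1}^T\big(\mu_{t,i^*}(\theta)-\mu_{t,I_t}(\theta)\big)\Big].
$$

Unless stated otherwise, $BR_T$ refers to Thompson sampling. We write $BR_T^*$ for the infimum over all policies that know the prior and $T$, and $T_i$ for the number of plays of arm $i$. Logarithms are natural.

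In the *stochastic regime* the reward distributions depend on $\theta$ only. Arm $i$ has mean $\mu_i$ and variance $v_i$, the benchmark is the first arm with the largest mean, and $\Delta_i=\mu_{i^*}-\mu_i$.

More generally, following Zimmert and Seldin (2021), we say that a *self-bounding constraint* holds if there are functions $\Delta_i(\theta)\ge0$ and a number $C\ge0$ with

$$
BR_T\ \ge\ \mathbb E\Big[\sum_{i\ne i^*}\Delta_iT_i\Big]-C. \tag{1}
$$

In the stochastic regime, (1) is an equality with $C=0$. Our asymptotic results use the following assumption.

**Assumption 1.** The regime is stochastic, and for some $M\ge1$:

- (a) $\mathbb E[e^{|r-\mu_i|/M}\mid\theta]\le2$ almost surely, where $r$ is a reward of any arm $i$;
- (b) $\mathbb E[e^{\max_i|\mu_i|/M}]\le2$;
- (c) $\sum_i\mathbb P(i\ne i^*,\ \Delta_i\le\varepsilon)\le M\varepsilon$ for all $\varepsilon>0$.

Part (a) implies $v_i\le2M^2$. Hence the following constant is finite:

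$$
\kappa=\limsup_{\varepsilon\downarrow0}\ \frac1\varepsilon\sum_i\mathbb E\big[v_i\,\mathbf 1\{i\ne i^*,\ \Delta_i\le\varepsilon\}\big]. \tag{2}
$$

## 3 Thompson Sampling

### 3.1 The Algorithm

In round $t$, Thompson sampling draws $\theta_t$ from the posterior and plays $I_t=i^*(\theta_t)$. Given the history, $\theta$ and $\theta_t$ are independent and identically distributed. In the stochastic regime the algorithm does not use $T$.

### 3.2 Regret Decomposition

Let $B_i$ be the set of environments with benchmark arm $i$. For sets of environments $A$ and $B\subseteq B_i$, define

$$
U_i(A,B)=\mathbb E\sum_{t=1}^T\mathbf 1\{\theta\in A,\theta_t\in B\}\big(\mu_{t,i}(\theta_t)-\mu_{t,i}(\theta)\big),
\qquad
N(A,B)=\mathbb E\sum_{t=1}^T\mathbf 1\{\theta\in A,\theta_t\in B\}.
$$

Both quantities are additive in each argument, and $N(A,B_i)=\mathbb E[\mathbf 1\{\theta\in A\}T_i]$.

As in Russo and Van Roy (2014), $\mathbb E[\mu_{t,i^*}(\theta)]=\mathbb E[\mu_{t,I_t}(\theta_t)]$. Exchanging $\theta$ and $\theta_t$ shows that $U_i(B_i,B_i)=0$. Therefore

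$$
BR_T=\sum_iU_i(B_i^c,B_i). \tag{3}
$$

Fix $A$ and $B$, and let $a_t,b_t$ be their posterior probabilities before round $t$. Let $Q_t$ and $R_t$ be the predictive laws of the reward of arm $i$, given the history and $\theta\in A$ or $\theta\in B$, respectively. Write $m(\cdot)$ for the mean of a law and put $d_t=m(R_t)-m(Q_t)$. Conditional independence gives

$$
2U_i(A,B)-\varepsilon N(A,B)=\mathbb E\sum_{t=1}^Ta_tb_t(2d_t-\varepsilon). \tag{4}
$$

Here and below, terms with $a_tb_t=0$ are zero.

## 4 Main Results

### 4.1 Asymptotic Bayes Optimality

**Theorem 1.** *Under Assumption 1, Thompson sampling satisfies*

$$
\limsup_{T\to\infty}\frac{BR_T}{\log^2T}\le\frac\kappa2 .
$$

The proof is in Section 7. It requires neither independent arms nor a prior density.

For the lower bound, let the rewards belong to a natural one-parameter exponential family, such as the Bernoulli laws or the Gaussian laws with a fixed variance. We parametrize the family by its mean, which ranges over an open interval $J$. The prior must allow a nearly optimal arm to overtake the best arm while the mean of the latter stays fixed.

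**Definition.** A prior on mean vectors in $J^K$ is *regular* if the following holds for every ordered pair $i\neq j$. The mean vector can be generated as $\phi(Y,S)$, where $S$ is real, $(Y,S)$ has a density $f(y,s)$ with respect to a σ-finite measure $\rho(dy)\,ds$, and:

- (R1) $\phi_j(y,s)$ does not depend on $s$, and $\phi_i(y,s)=\phi_j(y,s)-s$.
- (R2) $f(y,s)\le F(y)$ for a $\rho$-integrable function $F$.
- (R3) For almost every $y$, the function $f(y,\cdot)$ is continuous at $0$. If moreover $f(y,0)>0$, then $\phi(y,\cdot)$ is Lipschitz near $0$, $\phi(y,0)\in J^K$, and $\phi_l(y,0)\ne\phi_j(y,0)$ for $l\notin\{i,j\}$.

Conditions (R1) and (R2) imply Assumption 1(c) for large enough $M$. Section 5 verifies regularity in standard models.

**Theorem 2.** *Suppose that Assumption 1 holds, the rewards belong to a natural one-parameter exponential family, and the prior is regular. Then the limit in (2) exists, and*

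$$
\lim_{T\to\infty}\frac{BR_T}{\log^2T}=\lim_{T\to\infty}\frac{BR^*_T}{\log^2T}=\frac\kappa2 .
$$

*In particular, $BR_T/BR_T^*\to1$ whenever $\kappa>0$.*

For unstructured priors the lower bound is due to Lai (1987). Appendix A proves it under our conditions, which allow the mean vector to lie on a low-dimensional surface.

### 4.2 A Finite-Time Bound for Every Prior

**Theorem 3.** *Let the rewards lie in $[0,1]$ and let the prior be arbitrary. Suppose that (1) holds with $\Delta_i\in[0,1]$. With the convention $1/0=\infty$, set*

$$
H=\log(T+1)+14,\qquad
\Gamma=\frac H2\,\mathbb E\Big[\sum_{i\ne i^*}\min\Big\{\frac1{\Delta_i},\sqrt T\Big\}\Big].
$$

*Then Thompson sampling satisfies*

$$
BR_T\le\Gamma+2\sqrt{\Gamma C}+KH .
$$

The leading term $\log(T)/(2\Delta_i)$ agrees with the Lai–Robbins bound for Bernoulli means approaching $1/2$. Thompson sampling is given neither the constraint nor $C$.

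### 4.3 Intuition Behind the Constant

This subsection is heuristic. Consider a set $A$ of environments in which arm $i$ has gap about $\varepsilon$ and variance about $v$. By (3), a play of arm $i$ costs $d_t$ on average. By (1), it also costs $\varepsilon$. We may therefore charge it $2d_t-\varepsilon\le d_t^2/\varepsilon$.

The same play lowers the posterior log-odds of $B$ against $A$ by about $d_t^2/(2v)$. Each unit of log-odds thus costs at most $2v/\varepsilon$.

Once the odds fall below $1/(T\varepsilon^2)$, a square-root potential shows that the remaining cost is $O(1/\varepsilon)$. If the odds start near one, the total cost is $2v\log(T\varepsilon^2)/\varepsilon$. Integrating over $T^{-1/2}\le\varepsilon\le1$ gives $\frac\kappa2\log^2T$.

The difficulty is that the odds of $B_i$ against $A$ start near $1/\varepsilon$, and the extra $\log(1/\varepsilon)$ would spoil the constant. We therefore keep only the part of $B_i$ where arm $i$ wins by a small margin, whose prior mass is comparable to that of $A$ up to logarithms. Samples with a large margin are paid for by a second self-bounding inequality, obtained by exchanging $\theta$ and $\theta_t$.

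## 5 Special Cases

### 5.1 Unstructured Bandits

**Corollary 4.** *For Bernoulli rewards, Theorem 2 applies to every prior with a continuous density on $[0,1]^K$. For the uniform prior, both $BR_T$ and $BR_T^*$ equal*

$$
\Big(\frac{K-1}{2(K+1)}+o(1)\Big)\log^2T .
$$

*Proof.* Take $Y=(\mu_l)_{l\ne i}$ and $S=\mu_j-\mu_i$. The density is bounded, and almost every $y$ has distinct coordinates in $(0,1)$, so (R1)–(R3) hold. For the uniform prior, $\kappa=K(K-1)\int_0^1u(1-u)u^{K-2}du=\frac{K-1}{K+1}$. ∎

### 5.2 Linear and Logistic Bandits

**Corollary 5.** *Let $\theta$ have a nondegenerate Gaussian prior on $\mathbb R^d$. Let $x_1,\dots,x_K\in\mathbb R^d$ be pairwise linearly independent, with no three on a line. Suppose that $\mu_i=\sigma(\langle x_i,\theta\rangle)$, where either $\sigma$ is the identity and the rewards are Gaussian with a fixed variance, or $\sigma$ is the logistic function and the rewards are Bernoulli. Then $BR_T/BR_T^*\to1$.*

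*Proof.* Complete $z_1=\langle x_i,\theta\rangle$ and $z_2=\langle x_j,\theta\rangle$ to linear coordinates $z$. Take $Y=(z_2,\dots,z_d)$ and $S=\sigma(z_2)-\sigma(z_1)$, so that (R1) holds. On its support, $f$ is a Gaussian density in $z$ divided by $\sigma'(z_1)$. Since $1/\sigma'(z_1)\le4e^{|z_1|}$, condition (R2) follows.

Both $f$ and $\phi$ are smooth near $s=0$. Since no three features are collinear, ties with a third arm form a null subset of the hyperplane $z_1=z_2$. This gives (R3). Assumption 1(a) and (b) are immediate.

Finally, the convex hull of the features has an edge. Its two endpoints are the best arms on a relatively open part of the hyperplane where they tie. Hence $\kappa>0$ by (12) in Appendix A. ∎

Thus the fixed-instance inefficiency found by Lattimore and Szepesvári (2017) does not affect the leading term of the Bayes regret.

### 5.3 Drifting and Corrupted Environments

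Suppose that the means drift arbitrarily while their differences stay fixed (Wei and Luo, 2018), and are then corrupted (Lykouris et al., 2018). Let $\bar\mu_{t,i}$ be the uncorrupted means, with best arm $i^*$ and gaps $\Delta_i$. By the triangle inequality, (1) holds with

$$
C=2\,\mathbb E\sum_t\max_i|\mu_{t,i}-\bar\mu_{t,i}|,
$$

so Theorem 3 applies to rewards in $[0,1]$. Zimmert and Seldin (2021) observed nearly linear regret for Thompson sampling under drift. Their experiment uses an i.i.d. model, whereas our result concerns a prior that describes the drift.

## 6 Discounted Bandits

For $\gamma\in(0,1)$, the discounted Bayes regret is $\mathbb E\sum_{t\ge1}\gamma^{t-1}\Delta_{I_t}$. For independent arms it is minimized by the index policy of Gittins (1979), whose asymptotics were studied by Chang and Lai (1987).

**Corollary 6.** *Under the conditions of Theorem 2, the discounted regret of Thompson sampling and the optimal discounted regret both equal $(\kappa/2+o(1))\log^2\frac1{1-\gamma}$ as $\gamma\uparrow1$.*

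*Proof.* The discounted regret of a policy is the average of its regrets at a random horizon $\tau$, where $\mathbb P(\tau=T)=(1-\gamma)\gamma^{T-1}$. Each of these regrets is at least $BR_T^*$. Since $\log\tau/\log\frac1{1-\gamma}\to1$ in $L^2$, the claim follows from Theorem 2. ∎

## 7 Proofs

### 7.1 Overview

We partition the sets in (3) and bound $2U_i-\varepsilon N$ on each piece. We choose each $\varepsilon$ so that the terms $\varepsilon N$ add up to little more than $BR_T$. Subtracting this amount from $2BR_T$ leaves a bound on the regret.

### 7.2 Key Lemmas

Let $h(Q,R)^2=\int(\sqrt{dQ}-\sqrt{dR})^2$. We use the standard inequalities $\mathrm{TV}\le h$, $h^2\le\mathrm{KL}$ and $2\,\mathrm{TV}^2\le\mathrm{KL}$. The following lemmas are proved in Appendix B.

The first lemma holds for any prior and any rewards. Its first part uses a logarithmic potential. Its second part uses the square-root potential associated with the $\frac12$-Tsallis entropy.

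**Lemma 7.** *Let $\mathbb P(A)>0$, $B\subseteq B_i$ and $x>0$. Put $w_t=b_t/(b_t+xa_t)$ and $\bar R_t=(1-w_t)Q_t+w_tR_t$. Then*

$$
\mathbb E\sum_{t=1}^Ta_tb_t\,\mathrm{KL}(Q_t\|\bar R_t)\le\mathbb P(A)\log\Big(1+\frac{\mathbb P(B)}{x\,\mathbb P(A)}\Big),
$$

$$
\mathbb E\sum_{t=1}^Ta_tb_t(1-w_t)\,h(Q_t,R_t)\le\mathbb P(A)\sqrt{8xT}.
$$

The two parts control the two terms in

$$
d_t=\big(m(\bar R_t)-m(Q_t)\big)+(1-w_t)d_t. \tag{5}
$$

**Lemma 8.** *There is an absolute constant $c_0$ such that, if $\mathbb E[e^{|r|/\ell}]\le2$ under both $Q$ and $R$, then $|m(R)-m(Q)|\le c_0\ell\,h(Q,R)$. Moreover, for $0<\lambda\le1/(2\ell)$,*

$$
\lambda\big(m(R)-m(Q)\big)\le(1+c_0\lambda\ell)\,\mathrm{KL}(Q\|R)+\frac{\lambda^2}2\mathrm{Var}(Q)+c_0\lambda^3\ell^3 .
$$

The last lemma is a coarse estimate for lower-order terms. Under Assumption 1, define

$$
\ell=8M\log T,\qquad G=\{\max_i|\mu_i|\le\ell/2\},\qquad L=\log T\,\log\log T .
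$$

**Lemma 9.** *Under Assumption 1, for $T\ge16$, $A\subseteq G$, $B\subseteq B_i\cap G$ and $0<\varepsilon\le1$,*

$$
2U_i(A,B)-\varepsilon N(A,B)\le c\Big(\frac{\mathbb P(A)L}{\varepsilon}+\frac1T\Big),
$$

*where $c$ depends only on $M$.*

We also use the elementary inequality

$$
\log(1+pq)\le\log(1+p)+q\qquad(p,q\ge0). \tag{6}
$$

Sets of prior probability zero contribute nothing and are ignored.

### 7.3 Proofs of Theorems 1 and 3

**Proof of Theorem 1.** Fix $\delta\in(0,1)$ and let $T$ be large. Implied constants may depend on $K$, $M$ and $\delta$.

By Assumption 1(b), $\mathbb P(G^c)\le2T^{-4}$ and the means have bounded second moments. The Cauchy–Schwarz inequality and (3) give

$$
BR_T=\sum_iU_i(B_i^c\cap G,\ B_i\cap G)+O(1). \tag{7}
$$

*The partition.* Put $\varepsilon_k=(1+\delta)^k/\sqrt T$. Let $k_1$ be the first index with $\varepsilon_{k_1}\ge\log^{-4}T$, and let $k_2$ be the last index with $\varepsilon_{k_2}\le1$. For each arm $i$, split $B_i^c\cap G$ into:

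- the bottom set, where $\Delta_i\le\varepsilon_0$;
- layer $k$, where $\varepsilon_k<\Delta_i\le\varepsilon_{k+1}$, for $0\le k<k_2$;
- layer $k_2$, where $\Delta_i>\varepsilon_{k_2}$.

Layer $k$ has probability at most $2M\varepsilon_k$. For $k<k_2$ this is Assumption 1(c), and for $k=k_2$ it follows from $\varepsilon_{k_2}>1/2$.

Split each layer with $k<k_1$ into *cells*, on which $\mu_i$ and $v_i$ each range over an interval of length $\delta$. There are $O(\log^2T)$ cells in total. Call the remaining layers *coarse*. For a cell or coarse layer $A$ in layer $k$, write $\varepsilon_A=\varepsilon_k$. Summing over cells and coarse layers, and using (1), we have

$$
\sum_i\sum_A\varepsilon_AN(A,B_i\cap G)\le BR_T,
\qquad
\sum_i\sum_A\frac{\mathbb P(A)}{\varepsilon_A}=O(\log T). \tag{8}
$$

*The bottom set and the coarse layers.* For the bottom set, $\mathbb P(A)\le M\varepsilon_0$ and $\varepsilon_0N(A,B_i\cap G)\le\varepsilon_0T\,\mathbb P(A)\le M$. Lemma 9 with $\varepsilon=\varepsilon_0$ gives $2U_i(A,B_i\cap G)\le O(L)$.

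There are $O(\log\log T)$ coarse layers. For each of them, Lemma 9 gives

$$
2U_i(A,B_i\cap G)-\varepsilon_AN(A,B_i\cap G)\le O(L).
$$

*Samples with a large margin.* Define $g(\theta)=\min\{1,\min_{j\ne i^*}\Delta_j\}$. For a cell $A$, put $s_n=2^n\varepsilon_A\log T$. Split $B_i\cap G$ into the part $B_A$ where $g\le s_0$, and the parts $B_{A,n}$ where $s_n<g\le s_{n+1}$, for $n\ge0$ with $s_n<1$. There are $O(\log T)$ such parts. Lemma 9 with $\varepsilon=\delta s_n$ yields

$$
2U_i(A,B_{A,n})\le\delta s_nN(A,B_{A,n})+O\Big(\frac{\mathbb P(A)L}{2^n\varepsilon_A\log T}+\frac1T\Big).
$$

By (8), the error terms sum to $O(L)$. The sets $A\times B_{A,n}$ are disjoint, so

$$
\sum_{i,A,n}s_nN(A,B_{A,n})
\le\mathbb E\sum_tg(\theta_t)\mathbf 1\{i^*(\theta_t)\ne i^*(\theta)\}
=\mathbb E\sum_tg(\theta)\mathbf 1\{I_t\ne i^*(\theta)\}
\le BR_T .
$$

The equality exchanges $\theta$ and $\theta_t$. This is the second self-bounding inequality, and it gives

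$$
\sum_{i,A,n}2U_i(A,B_{A,n})\le\delta\,BR_T+O(L). \tag{9}
$$

*The main term.* Fix a cell $A$, write $\varepsilon=\varepsilon_A$, and consider the pair $(A,B_A)$. Since $s_0<1$, Assumption 1(c) gives $\mathbb P(B_A)\le M\varepsilon\log T$. We apply Lemma 7 with $x=1/(T\varepsilon^2\ell^2)$.

On $G$, Jensen's inequality gives $\mathbb E[e^{|r|/\ell}\mid\theta]\le e^{1/2}2^{M/\ell}\le2$. The same bound holds for the mixtures $Q_t$, $R_t$ and $\bar R_t$, so Lemma 8 applies to them.

Put $u_A=\inf_Av_i+3\delta$. The law of total variance gives

$$
\mathrm{Var}(Q_t)\le\inf_Av_i+\delta+\delta^2/4\le u_A-\delta .
$$

Take $\lambda=\varepsilon/u_A=O(\log^{-4}T)$. For large $T$ we have $\lambda\le1/(2\ell)$, $c_0\lambda\ell\le\delta$ and $2c_0\lambda\ell^3\le\delta$. Lemma 8 and (5) then give

$$
2d_t-\varepsilon\le\frac{2(1+\delta)u_A}{\varepsilon}\,\mathrm{KL}(Q_t\|\bar R_t)+2c_0\ell\,(1-w_t)h(Q_t,R_t).
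$$

By (4) and Lemma 7,

$$
2U_i(A,B_A)-\varepsilon N(A,B_A)
\le\frac{\mathbb P(A)}{\varepsilon}\left[2(1+\delta)u_A\log\Big(1+\frac{M\ell^2T\varepsilon^3\log T}{\mathbb P(A)}\Big)+O(1)\right].
$$

Apply (6) with $q=\varepsilon/(\mathbb P(A)\log T)$. Since $T\varepsilon^2\ge1$, the logarithm is at most

$$
\log(T\varepsilon^2)+O(\log\log T)+\frac{\varepsilon}{\mathbb P(A)\log T}.
$$

The last term contributes $O(1/\log T)$ per cell, and hence $O(\log T)$ in total. The other error terms contribute $O(L)$ by (8).

Define

$$
\psi(s)=\frac{\log(Ts^2)+2}{s},\qquad
W(s)=\sum_i\mathbb E\big[(v_i+3\delta)\mathbf 1\{i\ne i^*,\ \Delta_i\le s\}\big].
$$

On a cell, $\varepsilon_A<\Delta_i\le(1+\delta)\varepsilon_A$ and $u_A\le v_i+3\delta$. Summing over cells gives

$$
\sum_{i,A}\big(2U_i(A,B_A)-\varepsilon_AN(A,B_A)\big)
\le2(1+\delta)^2\int_{(\varepsilon_0,\varepsilon_{k_1}]}\psi\,dW+O(L). \tag{10}
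$$

Let $\kappa_\delta=\kappa+\delta+3M\delta$. Since $\varepsilon_{k_1}\to0$, for large $T$ we have $W(s)\le\kappa_\delta s$ for all $s\le\varepsilon_{k_1}$. Also $\psi'(s)=-\log(Ts^2)/s^2$. Integration by parts gives

$$
\int_{(\varepsilon_0,\varepsilon_{k_1}]}\psi\,dW
\le O(\log T)+\kappa_\delta\int_{T^{-1/2}}^1\frac{\log(Ts^2)}s\,ds
=\frac{\kappa_\delta}4\log^2T+O(\log T). \tag{11}
$$

*Conclusion.* Combining (7)–(11) with the bounds for the bottom sets and coarse layers, we obtain

$$
2BR_T\le(1+\delta)BR_T+\frac{(1+\delta)^2\kappa_\delta}2\log^2T+O(L\log\log T).
$$

Rearrange, divide by $\log^2T$, let $T\to\infty$, and then let $\delta\downarrow0$. ∎

**Proof of Theorem 3.** For rewards in $[0,1]$, we have $|d_t|\le h(Q_t,R_t)$ and $2(w_td_t)^2\le\mathrm{KL}(Q_t\|\bar R_t)$. Since $2z-\varepsilon\le z^2/\varepsilon$ for all real $z$, equation (5) gives

$$
2d_t-\varepsilon\le\frac{\mathrm{KL}(Q_t\|\bar R_t)}{2\varepsilon}+2(1-w_t)h(Q_t,R_t).
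$$

Use Lemma 7 with $x=1/(T\varepsilon^2)$, and then (6) with $p=T$. Since $8\sqrt2\le12$,

$$
2U_i(A,B_i)-\varepsilon N(A,B_i)\le\frac{\mathbb P(A)}{2\varepsilon}\big(\log(T+1)+12\big)+\frac\varepsilon2 .
$$

Let $n=\lceil\sqrt T\rceil$ and $k_i=\min\{\lceil1/\Delta_i\rceil,n\}$. Apply the last bound to $A_{i,k}=\{i\ne i^*,\ k_i=k\}$ with $\varepsilon=1/k$, for $1\le k\le n$.

If $k_i<n$, then $T_i/k_i\le\Delta_iT_i$. If $k_i=n$, then $T_i/k_i\le k_i$. By (1),

$$
\sum_{i,k}\frac{N(A_{i,k},B_i)}k\le BR_T+C+\mathbb E\sum_{i\ne i^*}k_i .
$$

Together with (3), this gives

$$
2BR_T\le BR_T+C+\frac H2\,\mathbb E\sum_{i\ne i^*}k_i+\frac K2(1+\log n).
$$

Since $k_i\le\min\{1/\Delta_i,\sqrt T\}+1$ and $1+\log n\le H$, we obtain $BR_T\le\Gamma+C+KH$. This proves the theorem when $C\le\Gamma$.

Now let $C>\Gamma$. We may assume $BR_T\ge0$. Then (1) also holds with $(\lambda\Delta,\lambda C)$ for each $\lambda\in(0,1]$, so $BR_T\le\Gamma/\lambda+\lambda C+KH$. Take $\lambda=\sqrt{\Gamma/C}$. ∎

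## 8 Discussion

For regular priors with $\kappa>0$, neither knowledge of the horizon nor exact planning improves on Thompson sampling to first order. The proof uses self-bounding twice: once to convert regret into information at the correct rate, and once to remove the prior log-odds of near ties.

Theorems 1 and 2 fix the number of arms and the prior, and all our guarantees assume that the algorithm uses the true prior. We do not determine the order of the difference $BR_T-BR_T^*$. It would also be interesting to know whether posterior sampling is asymptotically Bayes-optimal under richer feedback, for example in episodic reinforcement learning.

## Appendix A. Asymptotic Lower Bound

We prove Theorem 2 by a change of measure, in the tradition of Lai and Robbins (1985) and Lai (1987). Let $V$ be the variance function of the family, which is positive and continuous on $J$. The divergence between the members with means $p$ and $q$ is

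$$
\mathrm{kl}(p,q)=\int_p^q\frac{z-p}{V(z)}\,dz .
$$

In particular, $\mathrm{kl}(p,q)=(1+o(1))(p-q)^2/(2V(u))$ as $p,q\to u\in J$.

**The constant.** For an ordered pair $(i,j)$, use the corresponding $f,\phi,\rho$. Let $\mathcal Y_{ij}$ be the set of $y$ satisfying (R3) with $f(y,0)>0$ and $\phi_j(y,0)>\phi_l(y,0)$ for all $l\notin\{i,j\}$. Put $V_y=V(\phi_j(y,0))$, which is at most $2M^2$ for almost every such $y$. We have

$$
\frac1\varepsilon\mathbb E\big[v_i\mathbf 1\{i^*=j,\Delta_i\le\varepsilon\}\big]
=\int\frac1\varepsilon\int_0^\varepsilon V(\phi_i(y,s))\,\mathbf 1\{i^*=j\}\,f(y,s)\,ds\,\rho(dy).
$$

By (R2), (R3) and dominated convergence, the limit in (2) exists and

$$
\kappa=\sum_{i\ne j}\int_{\mathcal Y_{ij}}V_y\,f(y,0)\,\rho(dy). \tag{12}
$$

**Nearby environments.** Fix $\delta\in(0,1)$. For $y\in\mathcal Y_{ij}$ and $s>0$, put $\mu=\phi(y,s)$ and $\mu'=\phi(y,-\delta s)$. Then $\mu'_j=\mu_j$ and $\mu'_i-\mu_i=(1+\delta)s$. For all sufficiently small $s$:

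1. Both $f(y,s)$ and $f(y,-\delta s)$ are at least $(1-\delta)f(y,0)$.
2. Arm $j$ is the unique best arm under $\mu$. Under $\mu'$, arm $i$ is best and all other gaps are at least $\delta s$.
3. We have $\frac{2V_y}s\mathrm{kl}(\mu_i,\mu_i')\le(1+\delta)^3s$, and $\frac{2V_y}s\mathrm{kl}(\mu_l,\mu'_l)\le\delta\Delta_l(\mu)$ for $l\notin\{i,j\}$.

The last inequality holds because $\mathrm{kl}(\mu_l,\mu_l')=O(s^2)$, while $\Delta_l(\mu)$ has a positive limit.

Let $\mathcal Y^\eta_{ij}$ be the set of $y$ for which these properties hold for almost every $s\in(0,\eta]$. Define $\kappa_\eta$ by (12) with $\mathcal Y^\eta_{ij}$ in place of $\mathcal Y_{ij}$. Then $\kappa_\eta\uparrow\kappa$ as $\eta\downarrow0$.

**Change of measure.** Fix any policy. Let $\mathbb P_\mu$ be the law of its history at $\mu$, let $\mathcal R(\mu)$ be its regret there, and let $\mathcal B$ be its Bayes regret. The chain rule and property 3 give

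$$
\frac{2V_y}s\,\mathrm{KL}(\mathbb P_\mu\|\mathbb P_{\mu'})
=\frac{2V_y}s\sum_l\mathbb E_\mu[T_l]\,\mathrm{kl}(\mu_l,\mu'_l)
\le(1+\delta)^3s\,\mathbb E_\mu[T_i]+\delta\,\mathcal R(\mu).
$$

Let $E=\{T_i\le T/2\}$. By property 2 and Markov's inequality,

$$
\mathbb P_\mu(E^c)+\mathbb P_{\mu'}(E)\le\frac{2\big(\mathcal R(\mu)+\mathcal R(\mu')\big)}{\delta sT}.
$$

Suppose $s\ge\sqrt{\log T/T}$, and put $D=Ts^2/\log T\ge1$. The variational formula for KL, applied to $\mathbf 1_E\log D$, gives

$$
\mathrm{KL}(\mathbb P_\mu\|\mathbb P_{\mu'})
\ge\mathbb P_\mu(E)\log D-D\,\mathbb P_{\mu'}(E)
\ge\log D-D\big(\mathbb P_\mu(E^c)+\mathbb P_{\mu'}(E)\big).
$$

Combining the three displays,

$$
\frac{2V_y}s\log\frac{Ts^2}{\log T}
\le(1+\delta)^3s\,\mathbb E_\mu[T_i]+\delta\,\mathcal R(\mu)+\frac{8M^2}{\delta\log T}\big(\mathcal R(\mu)+\mathcal R(\mu')\big).
$$

**Integration.** Integrate against $(1-\delta)f(y,0)\,ds\,\rho(dy)$ over $y\in\mathcal Y_{ij}^\eta$ and $\sqrt{\log T/T}\le s\le\eta$. By properties 1 and 2, the integral of $s\,\mathbb E_\mu[T_i]$ is at most $\mathbb E[\mathbf 1\{i^*=j\}\Delta_iT_i]$. These quantities sum to $\mathcal B$ over the pairs. The integrals of $\mathcal R(\mu)$ and $\mathcal R(\mu')$ are at most $\mathcal B$ and $\mathcal B/\delta$, respectively. Summing over pairs,

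$$
(1-\delta)\frac{\kappa_\eta}2\log^2\frac{T\eta^2}{\log T}
\le\Big((1+\delta)^3+\delta K^2+\frac{16M^2K^2}{\delta^2\log T}\Big)\mathcal B .
$$

This holds for every policy. Let $T\to\infty$, then $\eta\downarrow0$, and then $\delta\downarrow0$. We obtain $\liminf BR_T^*/\log^2T\ge\kappa/2$. Since $BR_T^*\le BR_T$, Theorem 1 completes the proof. ∎

## Appendix B. Support Lemmas for Section 7

**Proof of Lemma 7.** Let $\mathbb E_A$ denote expectation conditional on $\theta\in A$. For a nonnegative function $\xi_t$ of the history, $\mathbb E[a_t\xi_t]=\mathbb P(A)\mathbb E_A[\xi_t]$. Under this conditioning, $a_t>0$ almost surely. Given the history, arm $i$ is still played with probability at least $b_t$.

Put $X_t=b_t/a_t$, so that $w_t=X_t/(X_t+x)$. If $X_t=0$, the odds stay zero and there is nothing to estimate. Otherwise, when arm $i$ is played its reward has law $Q_t$, and Bayes' rule gives $X_{t+1}=X_tZ$. Here $Z$ is the density of the absolutely continuous part of $R_t$ with respect to $Q_t$, evaluated at the reward. The same holds for every other arm, with its own predictive laws.

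*First part.* When arm $i$ is played, the potential $\log(1+X_t/x)$ has expected increment

$$
\mathbb E_{Q_t}\log(1-w_t+w_tZ)=-\mathrm{KL}(Q_t\|\bar R_t).
$$

For any other arm, the same identity shows that the expected increment is nonpositive. The potential is nonnegative, so

$$
\mathbb E_A\sum_tb_t\,\mathrm{KL}(Q_t\|\bar R_t)\le\log(1+X_1/x).
$$

Multiplying by $\mathbb P(A)$ proves the first claim.

*Second part.* For $w\in[0,1)$ and $z\ge0$, put $n=1-w+wz$. Direct calculation gives

$$
1+\frac{(1-w)(z-1)}2-\sqrt{\frac zn}
=\frac{(1-w)(z-1)^2}{2n}\left(\frac{1-w}{(\sqrt z+\sqrt n)^2}+w\right).
$$

Since $\sqrt z+\sqrt n\le2(\sqrt z+1)$ and $(\sqrt z+1)^2\ge z$, the right side is at least

$$
\frac{(1-w)(\sqrt z-1)^2}{2n}\Big(\frac{1-w}4+wz\Big)\ge\frac{(1-w)(\sqrt z-1)^2}8 .
$$

We have $w_{t+1}=w_tZ/(1-w_t+w_tZ)$ and $\mathbb E_{Q_t}Z\le1$. Moreover,

$$
h_t^2:=h(Q_t,R_t)^2=\mathbb E_{Q_t}(\sqrt Z-1)^2+1-\mathbb E_{Q_t}Z .
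$$

Therefore a play of arm $i$ decreases $\sqrt{w_t}$ in expectation by at least $\sqrt{w_t}(1-w_t)h_t^2/8$. Plays of other arms do not increase it in expectation. Since $0\le w_t\le1$,

$$
\mathbb E_A\sum_tb_t\sqrt{w_t}\,(1-w_t)h_t^2\le8 .
$$

Finally, $b_t(1-w_t)=xa_tw_t$, so $b_t(1-w_t)/\sqrt{w_t}\le x$. The Cauchy–Schwarz inequality gives $\mathbb E_A\sum_tb_t(1-w_t)h_t\le\sqrt{8xT}$. ∎

**Proof of Lemma 8.** By scaling, assume $\ell=1$. Below, $c$ denotes absolute constants. Put $z=r-m(Q)$. Since $|m(Q)|\le\log2$, we have $\mathbb E[e^{|z|}]\le4$ under both laws.

Write $h=h(Q,R)$. For any function $\xi$, the Cauchy–Schwarz inequality gives

$$
|\mathbb E_R\xi-\mathbb E_Q\xi|\le h\sqrt{2\mathbb E_R\xi^2+2\mathbb E_Q\xi^2}.
$$

Taking $\xi=z$ proves the first claim. Taking $\xi=z^2$ gives $\mathbb E_Rz^2\le\mathrm{Var}(Q)+ch$.

For $\lambda\le1/2$, the variational formula for KL and a third-order Taylor bound give

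$$
0=\mathbb E_Q[-\lambda z]
\le\mathrm{KL}(Q\|R)+\mathbb E_Re^{-\lambda z}-1
\le\mathrm{KL}(Q\|R)-\lambda\big(m(R)-m(Q)\big)+\frac{\lambda^2}2\mathbb E_Rz^2+c\lambda^3 .
$$

The second claim follows from $2\lambda^2h\le\lambda h^2+\lambda^3\le\lambda\,\mathrm{KL}(Q\|R)+\lambda^3$. ∎

**Proof of Lemma 9.** We apply confidence intervals to both the true and the sampled environment, as in Russo and Van Roy (2014). Let $n_t$ be the number of plays of arm $i$ before round $t$. Let $\hat\mu_t$ be their average reward, with $\hat\mu_t=0$ if $n_t=0$. Define

$$
\omega(n)=c_1\left(\sqrt{\frac{\log T}{n+1}}+\frac{\log T}{n+1}\right).
$$

If $c_1$ is large enough in terms of $M$, then

$$
\mathbb P\big(\theta\in G,\ |\mu_i(\theta)-\hat\mu_t|>\omega(n_t)\big)\le T^{-3}.
$$

For $n_t\ge1$ this follows from Bernstein's inequality and a union bound over the sample size. For $n_t=0$ the event is excluded by the definition of $G$. The same estimate holds for $\theta_t$, which has the same joint law with the history.

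Rounds in which either interval fails contribute at most $T\cdot2T^{-3}\cdot2\ell=O(1/T)$ to $2U_i-\varepsilon N$. Any other round with $\theta\in A$ and $\theta_t\in B$ contributes at most $4\omega(n_t)-\varepsilon$. Arm $i$ is played in such a round, so each value of $n_t$ occurs at most once. Their total contribution is therefore at most

$$
\mathbb P(A)\sum_{n\ge0}\big(4\omega(n)-\varepsilon\big)_+ .
$$

Only the first $O(\log T/\varepsilon^2)$ terms are positive. Hence the sum is

$$
O\Big(\frac{\log T}\varepsilon+\log T\,\log\frac{\log T}{\varepsilon^2}\Big)=O(L/\varepsilon).\qquad∎
$$
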